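# A SHORT PROOF OF ASYMPTOTIC LINEARITY WITH MOMENTUM AND NONSMOOTH SCORES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Passing stochastic scores through a fixed stable filter, such as momentum, leaves the influence function of the Polyak-Ruppert average unchanged. Anonymous (2026, Theorem 3.4) proves this for possibly discontinuous scores by transforming the iterates into a perturbed stochastic gradient recursion. We prove the same theorem, under the same assumptions, with no such transformation. Once sequences with sums of order $o_p(\sqrt n)$ are treated as zero, the algorithm becomes three linear relations with constant coefficients, and solving them gives the result. The proof takes less than a page and needs no auxiliary lemma or stopping time. It also yields the integrated path limit used for self-normalization, and changing one step extends it to absolutely summable filters.

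## 1 INTRODUCTION

Stochastic gradient descent (SGD) supports statistical inference because its averaged iterate behaves, to first order, like a sample mean (Ruppert, 1988; Polyak & Juditsky, 1992). Momentum replaces the current score by a weighted sum of past scores. Anonymous (2026), hereafter the source paper, shows that the first order behavior survives this replacement for every fixed stable filter with nonsingular gain, provided the trajectory satisfies explicit rate and localization conditions. We ask how little is needed to prove that theorem.

The source paper removes the filter first and the stepsize second. It subtracts a stepsize-dependent multiple of the filter state from the iterate, derives a recursion and a rate for the new variable, and then sums by parts. Because the stepsize varies, the subtraction creates a further error term. We reverse the order. Summation by parts applies directly to the original iterates and disposes of the stepsize. What remains is time invariant, and one matrix multiplication removes the filter.

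Our first and main contribution is the resulting proof. It covers the whole theorem: every stepsize exponent in $(0,1)$, matrix filters of any finite order, discontinuous scores with only second moments, eventual confinement, and burn-in proportional to the sample size. Second, the same estimates give the source paper's $L^2$ path limit in a few lines. Third, since the filter enters only one step, the argument extends to filters that have no finite-dimensional state.

### 1.1 Related work

For unfiltered SGD, dividing the update by the stepsize and summing by parts is classical (Pelletier, 2000; Bach & Moulines, 2011). The principle that a linear filter acts on partial sums through its total gain, up to boundary terms, is standard in time series (Phillips & Solo, 1992). Localization by an adapted indicator that is eventually one appears in Fort (2015, Section 2.3). Our martingale bound for the score variation is that of the source paper. We claim none of these devices as new.

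Averages of observed gradients have also been studied directly. Angelopoulos et al. (2025) call their convergence to zero gradient equilibrium, and Romano et al. (2026) study this property for momentum methods. Suvorikova et al. (2026) show that, for quadratic losses with additive noise, the average gradient determines the gap between online and batch estimators. For scalar momentum with a constant stepsize, they express it as a boundary term. These are the closest precedents for our route.

The proofs we know for averaged momentum with decreasing stepsizes work with a modified state. Suvorikova et al. (2026, Theorem G.5) pass to a corrected iterate, as the source paper does. An & Huo (2026) treat time-varying momentum and preconditioning through the joint recursion of iterate and buffer. Their Proposition 1 observes that asymptotic linearity is equivalent to negligibility of the average gradient, and regards that route as circular for their algorithm. For fixed filters there is no circularity, since we bound the score sum without expanding the score. Tang et al. (2024) analyze the spectrum of a joint recursion, which also gives finite-sample rates that are outside our scope.

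Section 2 sets up the recursion and outlines the argument. Section 3 states the results and compares the proofs. Appendix A contains all proofs in full.

## 2 METHODOLOGY

The setting is that of the source paper, and we keep its numbering of the assumptions and the main theorem. The observations $Z_1,Z_2,\ldots$ are i.i.d. The score $G(\theta,z)\in\mathbb R^d$ is jointly measurable, and $G(\theta,Z_1)$ is integrable for every $\theta\in\mathbb R^d$. Its mean $g(\theta)$ vanishes at the target $\theta_\star$. Put
$$\xi(\theta,z)=G(\theta,z)-g(\theta),\qquad \xi_t^\star=\xi(\theta_\star,Z_t)=G(\theta_\star,Z_t).$$
For a random vector $X$, write $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$.

**Filtered recursion and retained average.** Fix $\mathrm B\in\mathbb R^{r\times r}$, $\mathrm C\in\mathbb R^{r\times d}$, $\mathrm P\in\mathbb R^{d\times r}$, $\eta_0>0$ and $\alpha\in(0,1)$. The initial pair $(\theta_0,v_0)$ is square integrable and independent of the data. For $t\ge1$,
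$$G_t=G(\theta_{t-1},Z_t),\qquad v_t=\mathrm Bv_{t-1}+\mathrm CG_t,\qquad \theta_t=\theta_{t-1}-\eta_t\mathrm Pv_t,\qquad \eta_t=\eta_0t^{-\alpha}.\tag{1}$$
Set $e_t=\theta_t-\theta_\star$ and $\mathcal F_t=\sigma(\theta_0,v_0,Z_1,\ldots,Z_t)$.

**Assumption 2.1.** *All eigenvalues of $\mathrm B$ have modulus less than one, and the gain $\mathrm K=\mathrm P(\mathrm I_r-\mathrm B)^{-1}\mathrm C$ is invertible.*

The estimator is $\bar\theta_{n,b}=N_n^{-1}\sum_{t=b_n+1}^n\theta_t$, where $N_n=n-b_n$ and the deterministic integers $b_n$ satisfy
$$0\le b_n<n,\qquad \limsup_{n\to\infty}b_n/n<1.\tag{2}$$
In particular, $N_n$ is of order $n$.

**From the recursion to a linear system.** For two sequences of random vectors, write
$$x_t\equiv y_t\qquad\text{if}\qquad \sum_{t=b_n+1}^n(x_t-y_t)=o_p(\sqrt n).\tag{3}$$
This is an equivalence relation, and it is preserved by addition and by multiplication by a fixed matrix. The proof establishes three relations:
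$$\mathrm Pv_t\equiv0,\qquad \mathrm CG_t\equiv(\mathrm I_r-\mathrm B)v_t,\qquad G_t\equiv\mathrm Ae_t+\xi_t^\star,\tag{4}$$
where $\mathrm A$ is the Jacobian of $g$ at $\theta_\star$. They come from the parameter update, the filter update and the definition of $G_t$, respectively.

The first two give $\mathrm KG_t\equiv\mathrm Pv_t\equiv0$, so $G_t\equiv0$. In words, the algorithm approximately solves the estimating equation along its own path. The third relation then gives $e_t\equiv-\mathrm A^{-1}\xi_t^\star$, which is the theorem.

## 3 THEORETICAL RESULTS

### 3.1 The influence function

The next two assumptions concern the score, and the third concerns the trajectory.

**Assumption 3.1.** *There is an invertible matrix $\mathrm A$ such that the remainder $\mathfrak r(e)=g(\theta_\star+e)-\mathrm Ae$, defined for all $e\in\mathbb R^d$, is $o(\|e\|)$ as $e\to0$.*

**Assumption 3.2.** *The covariance $\mathrm S=\mathbb E(\xi_1^\star\xi_1^{\star\mathsf T})$ is finite. For all $\theta$ in a neighborhood $\mathcal U$ of $\theta_\star$,*
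$$\mathbb E\|\xi(\theta,Z_1)-\xi(\theta_\star,Z_1)\|^2\le\omega_\xi(\|\theta-\theta_\star\|),$$
*where $\omega_\xi:[0,\infty)\to[0,\infty)$ is bounded and nondecreasing, with $\omega_\xi(0+)=0$.*

**Assumption 3.3.** *The scores $G_t$ are almost surely finite, and $\mathbb P(\theta_t\in\mathcal U\text{ for all }t\ge m)\to1$ as $m\to\infty$. For some $\varrho>\max\{0,2\alpha-1\}$,*
$$\mathbb E\|e_t\|^2=O(t^{-\varrho})\ \text{ as }t\to\infty,\qquad \sup_{t\ge0}\mathbb E\|v_t\|^2<\infty.\tag{5}$$
*Finally,*
$$\sum_{t=1}^n\|\mathfrak r(e_{t-1})\|\,\mathbf 1\{\theta_{t-1}\in\mathcal U\}=o_p(\sqrt n).\tag{6}$$

**Theorem 3.4** (Anonymous, 2026). *Under Assumptions 2.1 and 3.1 to 3.3 and condition (2),*
$$\sqrt{N_n}\,(\bar\theta_{n,b}-\theta_\star)=-\mathrm A^{-1}\frac1{\sqrt{N_n}}\sum_{t=b_n+1}^n\xi_t^\star+o_p(1).\tag{7}$$
*Hence $\sqrt{N_n}(\bar\theta_{n,b}-\theta_\star)\xrightarrow{d}\mathcal N_d(0,\mathrm A^{-1}\mathrm S\mathrm A^{-\mathsf T})$.*

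The proof is in Appendix A.1. The expansion (7) needs only telescoping sums, orthogonality of martingale differences, bounded convergence and Markov's inequality. The normal limit then follows from the i.i.d. central limit theorem.

### 3.2 Comparison with the change of variables

The proof in the source paper has eight steps and rests on one proposition and two lemmas. Table 1 records what becomes of each part. The first three rows are the cost of working with a corrected iterate, and they have no counterpart here. We also use no joint transition matrix for $(\theta_t,v_t)$. Each equation in (1) is treated separately, and the three meet only in the linear system (4).

Table 1: Components of the two proofs. Numbers in the left column refer to the source paper.

| Source paper | Present proof |
|---|---|
| Recursion for $u_t=e_t-\eta_t\mathrm Dv_t$, with $\mathrm D=\mathrm{PB}(\mathrm I_r-\mathrm B)^{-1}$ (Proposition C.1) | Not needed |
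| Mean-square rate for $u_t$ (Step 1) | Not needed |
| Error term $\eta_t^{-1}(\eta_{t-1}-\eta_t)\mathrm Dv_{t-1}$ (Lemma C.21, Step 4) | Does not arise |
| Exit times, stopped sums and an iterated limit (Steps 3, 5, 6) | One indicator |
| Summation by parts for $u_t$, split into early and late indices (Lemma C.22) | Applied to $e_t$, with no split |
| Martingale bound, remainder condition and central limit theorem (Steps 5, 6, 8) | Retained |

### 3.3 Path limits and summable filters

The two results below are by-products and play no part in the proof of Theorem 3.4. The first is Theorem 3.7 of the source paper, on which its self-normalized intervals rest. Let $\mathbb U_n(s)=n^{-1/2}\sum_{t=1}^{\lfloor ns\rfloor}e_t$ and $\Lambda=-\mathrm A^{-1}\mathrm S^{1/2}$, and let $W_d$ be standard Brownian motion in $\mathbb R^d$.

**Corollary 3.5.** *Under Assumptions 2.1 and 3.1 to 3.3, the pair $(\mathbb U_n,\mathbb U_n(1))$ converges in distribution to $(\Lambda W_d,\Lambda W_d(1))$ in $L^2([0,1];\mathbb R^d)\times\mathbb R^d$.*

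The second result dispenses with the filter state. Given fixed matrices $\mathrm H_j\in\mathbb R^{d\times d}$, keep $G_t$ and $\eta_t$ as in (1) and consider
$$\theta_t=\theta_{t-1}-\eta_tp_t,\qquad p_t=\sum_{j=0}^{t-1}\mathrm H_jG_{t-j}.\tag{8}$$

**Theorem 3.6.** *Let $\sum_{j\ge0}\|\mathrm H_j\|<\infty$, and let $\mathrm K=\sum_{j\ge0}\mathrm H_j$ be invertible. Assume (2) and Assumptions 3.1 to 3.3, with the bound on $v_t$ replaced by $\sup_t\mathbb E\|G_t\|^2<\infty$. Then the conclusions of Theorem 3.4 hold for recursion (8).*

Recursion (1) with $v_0=0$ has the geometrically decaying weights $\mathrm H_j=\mathrm{PB}^j\mathrm C$. Theorem 3.6 also allows polynomial memory, such as $\mathrm H_j=(j+1)^{-5/4}\mathrm I_d$. For that filter, the analogue of the correction $\mathrm Dv_t$ has coefficients $\sum_{i>j}\mathrm H_i$ of order $j^{-1/4}$, which are not even square summable.

## 4 CONCLUDING REMARKS

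A filter with invertible gain leaves the influence function unchanged because the unfiltered scores still sum to $o_p(\sqrt n)$. This follows from the two update equations and the moment bounds, before any expansion of the score. The rest of the proof makes no use of the form of the update.

As in the source paper's main theorem, the trajectory conditions are hypotheses. Verifying them for a given filter is a separate problem, which that paper addresses for scalar momentum and which we do not revisit.

## REFERENCES

S. An and X. Huo. A Polyak–Ruppert central limit theorem for SA-Adam with momentum and non-convergent adaptive preconditioning. *arXiv:2606.17364*, 2026.

A. N. Angelopoulos, M. I. Jordan, and R. J. Tibshirani. Gradient equilibrium in online learning: Theory and applications. *arXiv:2501.08330*, 2025.

Anonymous. Online inference with momentum and nonsmooth scores. Under review at ICLR 2027, 2026.

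F. Bach and E. Moulines. Non-asymptotic analysis of stochastic approximation algorithms for machine learning. In *Advances in Neural Information Processing Systems*, pp. 451–459, 2011.

P. Billingsley. *Convergence of Probability Measures*. Wiley, second edition, 1999.

G. Fort. Central limit theorems for stochastic approximation with controlled Markov chain dynamics. *ESAIM: Probability and Statistics*, 19:60–80, 2015. arXiv:1309.3116.

M. Pelletier. Asymptotic almost sure efficiency of averaged stochastic algorithms. *SIAM Journal on Control and Optimization*, 39:49–72, 2000.

P. C. B. Phillips and V. Solo. Asymptotics for linear processes. *Annals of Statistics*, 20:971–1001, 1992.

B. T. Polyak and A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization*, 30:838–855, 1992.

J. V. Romano, M. Zaffran, and R. J. Tibshirani. Momentum smooths the path to gradient equilibrium. *arXiv:2611.40286*, 2026.

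D. Ruppert. Efficient estimations from a slowly convergent Robbins–Monro process. Technical Report 781, Cornell University, 1988.

A. Suvorikova, D. Dvinskikh, Y. Dorn, and A. Gasnikov. When momentum helps Polyak–Ruppert averaging. *arXiv:2610.27990*, 2026.

K. Tang, W. Liu, Y. Zhang, and X. Chen. Acceleration of stochastic gradient descent with momentum by averaging: Finite-sample rates and asymptotic normality. *arXiv:2305.17665*, 2024.

## A THEORETICAL SUPPLEMENT

### A.1 Proof of asymptotic linearity

*Proof of Theorem 3.4.* We use the relation $\equiv$ defined in (3). Each $e_t$ is a linear combination of $e_0,v_1,\ldots,v_t$, and so is square integrable. By (5), both $e_t$ and $v_t$ are therefore bounded in $L^2$, and telescoping gives
$$e_{t-1}\equiv e_t,\qquad v_{t-1}\equiv v_t.$$

*Step 1: the parameter update.* Since $\varrho>2\alpha-1$, we can fix $\delta\in(0,1/2)$ with $\delta\ge\alpha-\varrho/2$. By (5), there is a constant $c$ with $t^\alpha\|e_{t-1}\|_2\le ct^\delta$ for all $t\ge1$. The update reads
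$$\eta_0\mathrm Pv_t=t^\alpha(e_{t-1}-e_t)=\{(t-1)^\alpha e_{t-1}-t^\alpha e_t\}+\{t^\alpha-(t-1)^\alpha\}e_{t-1}.$$
The first term telescopes. In the second, $0\le t^\alpha-(t-1)^\alpha\le t^{\alpha-1}$, because $(1-1/t)^\alpha\ge1-1/t$. Hence, for every $0\le b<n$,
$$\eta_0\Big\|\sum_{t=b+1}^n\mathrm Pv_t\Big\|_2\le2c(n+1)^\delta+c\sum_{t=1}^nt^{\delta-1}=O(n^\delta).\tag{9}$$
Thus $\mathrm Pv_t\equiv0$.

*Step 2: the filter.* We have $\mathrm CG_t=v_t-\mathrm Bv_{t-1}\equiv(\mathrm I_r-\mathrm B)v_t$. Multiplying by $\mathrm P(\mathrm I_r-\mathrm B)^{-1}$ gives $\mathrm KG_t\equiv\mathrm Pv_t\equiv0$. Since $\mathrm K$ is invertible, $G_t\equiv0$.

*Step 3: the score.* Let $\Delta_t=\xi(\theta_{t-1},Z_t)-\xi_t^\star$ and $\chi_t=\mathbf 1\{\theta_{t-1}\in\mathcal U\}$. By Assumption 3.3, almost surely $\chi_t=1$ for all but finitely many $t$. Inserting $\chi_t$ therefore changes any sum by at most a finite random variable that does not depend on $n$. It follows that
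$$G_t-\mathrm Ae_{t-1}-\xi_t^\star=\mathfrak r(e_{t-1})+\Delta_t\equiv\chi_t\mathfrak r(e_{t-1})+\chi_t\Delta_t.\tag{10}$$
By (6), $\chi_t\mathfrak r(e_{t-1})\equiv0$. Next, $\theta_{t-1}$ and $\chi_t$ are $\mathcal F_{t-1}$-measurable, while $Z_t$ is independent of $\mathcal F_{t-1}$. By Assumption 3.2, the $\chi_t\Delta_t$ are thus square-integrable martingale differences, and orthogonality gives, for every $0\le b<n$,
$$\mathbb E\Big\|\sum_{t=b+1}^n\chi_t\Delta_t\Big\|^2\le\sum_{t=1}^n\mathbb E\,\omega_\xi(\|e_{t-1}\|)=o(n).\tag{11}$$
Indeed, the summands on the right tend to zero by bounded convergence, since $e_t\to0$ in probability. So $\chi_t\Delta_t\equiv0$ as well.

Combining (10) with Step 2,
$$\mathrm Ae_t+\xi_t^\star\equiv\mathrm Ae_{t-1}+\xi_t^\star\equiv G_t\equiv0.$$
Since $\mathrm A$ is invertible and $N_n$ is of order $n$, this is (7). The sum in (7) has $N_n\to\infty$ i.i.d. centered terms with covariance $\mathrm S$, so the central limit theorem and Slutsky's theorem give the normal limit. ∎

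### A.2 Proof of the path limit

*Proof of Corollary 3.5.* Let $T_k=\sum_{t=1}^kG_t$. Summing the filter equation and multiplying by $\mathrm P(\mathrm I_r-\mathrm B)^{-1}$ gives
$$\mathrm KT_k=\sum_{t=1}^k\mathrm Pv_t+\mathrm P(\mathrm I_r-\mathrm B)^{-1}\mathrm B(v_k-v_0).$$
Hence $\|T_k\|_2=O(k^\delta)$ by (5) and (9). The equality in (10) shows that $\sum_{t=1}^k(\mathrm Ae_t+\xi_t^\star)=R_k-Q_k$, where
$$R_k=T_k+\mathrm A(e_k-e_0)-\sum_{t=1}^k\chi_t\Delta_t,\qquad Q_k=\sum_{t=1}^k\{\mathfrak r(e_{t-1})+(1-\chi_t)\Delta_t\}.$$
By (11), $\mathbb E\|R_k\|^2=o(k)$. By (6) and the fact that $\chi_t=1$ eventually, $\max_{k\le n}\|Q_k\|=o_p(\sqrt n)$. With $\mathbb Z_n(s)=n^{-1/2}\sum_{t=1}^{\lfloor ns\rfloor}\xi_t^\star$, we obtain
$$\int_0^1\|\mathrm A\mathbb U_n(s)+\mathbb Z_n(s)\|^2\,ds=\frac1{n^2}\sum_{k=1}^{n-1}\|R_k-Q_k\|^2\xrightarrow{p}0,\qquad \mathrm A\mathbb U_n(1)+\mathbb Z_n(1)\xrightarrow{p}0.$$

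Donsker's theorem (Billingsley, 1999) states that, for i.i.d. centered vectors with finite covariance $\mathrm S$, the process $\mathbb Z_n$ converges in distribution to $\mathrm S^{1/2}W_d$ in the Skorokhod space $D([0,1];\mathbb R^d)$. The map $x\mapsto(x,x(1))$ from that space to $L^2\times\mathbb R^d$ is continuous at continuous paths. The continuous mapping theorem and Slutsky's theorem finish the proof. ∎

### A.3 Proof for summable filters

*Proof of Theorem 3.6.* Each $p_t$ is square integrable, so $e_t$ is bounded in $L^2$ and $e_{t-1}\equiv e_t$ as before. Step 1 gives (9) with $p_t$ in place of $\mathrm Pv_t$, and Step 3 is unchanged. It remains to show that $G_t\equiv0$.

Let $T_k=\sum_{t=1}^kG_t$, with $T_k=0$ for $k\le0$. Put $\sigma=\sup_t\|G_t\|_2$ and $M_n=\max_{k\le n}\|T_k\|_2$, both of which are finite. Since $\sum_{t=1}^kp_t=\sum_{j\ge0}\mathrm H_jT_{k-j}$,
$$\mathrm KT_k=\sum_{t=1}^kp_t+\sum_{j\ge0}\mathrm H_j(T_k-T_{k-j}).$$
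For $k\le n$, we have $\|T_k-T_{k-j}\|_2\le\min\{j\sigma,2M_n\}$. Fix $J$ with $\|\mathrm K^{-1}\|\sum_{j>J}\|\mathrm H_j\|\le1/4$, and use the first bound for $j\le J$ and the second for $j>J$. Taking the maximum over $k\le n$ and applying (9),
$$M_n\le O(n^\delta)+\sigma\|\mathrm K^{-1}\|\sum_{j=0}^Jj\|\mathrm H_j\|+\tfrac12M_n.$$
Thus $M_n=O(n^\delta)$. Consequently $\|T_n-T_{b_n}\|_2\le2M_n=o(\sqrt n)$, which gives $G_t\equiv0$. ∎
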